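# Synchronizing Rankings from Deletions: A Counting Proof of the Limited Feedback Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Milenkovic gave an interactive protocol that restores a permutation of length $n$ from a copy with $d$ deletions at uniformly random positions. We give a short, self-contained proof of their bounds on its expected communication, with no recurrence. Exactly $d-1$ rounds of the protocol separate deletions from one another, and each round does so with conditional probability at least $1/2$. With checksums encoded by their residues modulo $n$, every fixed permutation needs on average at most $(4d-2)\log n-d\log d$ forward bits and $6(d-1)$ feedback bits. For $d\le n/2$, the forward bound is at most the one originally stated.

## I. Introduction

Playlists, priority lists and search results are orderings of distinct items, and copies kept at different sites must be reconciled after edits. In the deletion model, a transmitter holds a permutation $\sigma^X$ of $n$ items. A receiver holds the string $\sigma^Y$ left after $d$ items are deleted, and must recover $\sigma^X$ exactly. The two-way link is noiseless, but feedback is expensive.

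For binary files, Venkataramanan, Zhang and Ramchandran [2] proposed cutting the file at anchors until each piece has at most one deletion, and then repairing the pieces with Varshamov–Tenengolts (VT) syndromes; see also [3]. Su and Milenkovic [1] adapted this strategy to permutations. Their main result [1, Theorem 3.1], stated for uniformly random deletions with $d=o(n)$, bounds the expected forward cost by $(5d-2)\log n-2d\log d-d$ and the expected feedback by $6(d-1)$. For constant $d$, permutation codes correcting $d$ deletions are now known as well [4], but they use a different mechanism and do not bound the cost of this protocol.

The main difficulty is to count the anchors. In [1], this is done through a recurrence in $n$ and $d$, a binomial model for how the deletions divide between two halves, monotonicity in $n$, and induction on $d$. The recent analysis of the binary protocol by Ni, Tauz, Gabrys and Dolecek [5, Lemma 2] also solves a binomial recurrence by induction. The checksums in [1] require a further averaging argument over $\sigma^X$.

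Our contribution is a proof for the same protocol that needs none of these steps. We count the rounds that separate deletions, and bound the chance that a round fails to do so by looking at just two deletions. The argument works with the exact distribution of the deletions and with an arbitrary $\sigma^X$.

The devices used are standard. The count is the one that gives a compressed binary trie with $d$ leaves its $d-1$ branching nodes [6], and the passage to expectations is a waiting-time argument in the style of Wald's identity. The concavity bound on segment lengths already appears in [1].

Section II fixes the model and includes a proof of the classical single deletion lemma, which [1] quotes. Section III gives the protocol, the theorem and its proof.

## II. Notation and Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\mathbb S_n$ be the set of permutations of $[n]$, written as strings. Logarithms are to base two. Both parties know $n$ and $d$. The permutation $\sigma^X\in\mathbb S_n$ is arbitrary, and all $\binom nd$ sets of deleted positions are equally likely.

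We write $N_{T\to R}$ and $N_{R\to T}$ for the numbers of forward and feedback bits. As in [1], logarithms are not rounded: a message with $q$ possible values costs $\log q$ bits. Rounding is treated in Remark 3.2.

**Definition 2.1.** Let $x=(x_1,\dots,x_l)$ be a string of distinct integers. A *descent* of $x$ is an index $i<l$ with $x_i>x_{i+1}$. The *syndrome* $VT(x)$ is the sum of the descents modulo $l$. The *checksum* $CS(x)$ is the sum of the symbols.

Thus $VT(x)$ is the VT-syndrome of the length $l-1$ inversion vector used in [1].

The next lemma is due to Levenshtein [7], and also follows from a result of Gupta on the major index (see [8]). The proof below combines a standard cyclic relabeling (compare [9]) with the classical argument for inserting a largest symbol (see [10]).

**Lemma 2.2.** *Let $y$ be a string of $l-1$ distinct integers, and let $b$ be an integer not in $y$. The $l$ strings obtained by inserting $b$ into $y$ have distinct syndromes.*

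*Proof.* In a string of length $l$, replace the smallest symbol, at position $p$ say, by a new largest symbol. This destroys a descent at $p-1$ unless $p=1$, and creates one at $p$ unless $p=l$. In every case the syndrome increases by $1$ modulo $l$. Apply this operation to all $l$ strings simultaneously, and repeat until $b$ has been replaced. All syndromes shift equally, so we may assume that $b$ exceeds every symbol of $y$.

Suppose that $y$ has $r$ descents, and let gap $i$ be the place after its first $i$ symbols. The sum of the descents changes as follows.

- Inserting $b$ at the end adds $0$.
- Inserting $b$ at the $j$-th descent from the right moves $j$ descents by one place, and adds $j$.
- Let gap $i$ be the $j$-th of the remaining gaps from the left. Inserting $b$ there creates a descent at $i+1$ and moves the $r-(i+1-j)$ later descents. This adds $r+j$.

The increments are therefore $0,1,\dots,l-1$, each occurring once. ∎

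Now let $x$ have $l$ symbols from $[n]$, and suppose that the receiver holds the string $y$ obtained by one deletion. The deleted symbol is $CS(x)-CS(y)\in[n]$, so the residue of $CS(x)$ modulo $n$ determines both that symbol and the integer $CS(x)$. We encode checksums by this residue. By Lemma 2.2, the syndrome then determines $x$. Hence one deletion in a string of length $l$ is repaired with
$$\log n+\log l \tag{1}$$
forward bits.

## III. Synchronization from Random Deletions

A transmitter that knew the deleted positions would need $\log\big(\binom nd d!\big)$ bits, which is about $d\log n$ when $d=o(n)$. The limited feedback protocol [1, Protocol 2] comes within a constant factor of this by isolating the deletions.

The protocol works on *segments*. A segment is a string $x$ at the transmitter, paired with the string $y$ of its surviving symbols at the receiver. Its *type* is $0$, $1$ or $2$ according as it has no deletion, one deletion, or at least two.

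---

**Limited Feedback Protocol**

Start with the single segment $(\sigma^X,\sigma^Y)$.

1. While there is a segment $(x,y)$ of type $2$, take the first one in an agreed order and perform a *round*. The transmitter sends the *anchor* $a$, the symbol of $x$ in position $\lceil |x|/2\rceil$. Write $x=x^L\,a\,x^R$, and call $x^L$ and $x^R$ the *halves*.
   - If $y=y^L\,a\,y^R$, the segment is replaced by $(x^L,y^L)$ and $(x^R,y^R)$. The receiver replies with their two types.
   - If $a$ does not occur in $y$, the segment is replaced by $(x^Lx^R,y)$. The receiver replies that the anchor is missing and gives the new type.
2. For each segment of type $1$, the transmitter sends the checksum and the syndrome, and the receiver repairs the deletion.
3. The receiver undoes the rounds in reverse order, putting each anchor back in its position.

---

The pseudocode in [1] leaves the treatment of a missing anchor implicit. The rule above is the one used in the proof there. The order in which segments are processed does not affect the total cost.

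**Theorem 3.1.** *Let $1\le d\le n$ and $\sigma^X\in\mathbb S_n$. With uniformly random deleted positions and the encoding of Section II, the protocol always restores $\sigma^X$, and*
$$\mathbb E[N_{T\to R}]\le(4d-2)\log n-d\log d,\qquad \mathbb E[N_{R\to T}]\le 6(d-1).$$
*In particular, if $d\le n/2$, and hence in the regime $d=o(n)$ of [1],*
$$\mathbb E[N_{T\to R}]\le(5d-2)\log n-2d\log d-d\log 2. \tag{2}$$

*Proof.* The symbols are distinct, so an anchor is never matched wrongly. The receiver knows the length of each $x$, and hence each type and each anchor position. Every round removes one symbol from the segments, so Step 1 terminates. Step 2 is exact by Lemma 2.2, and Step 3 then gives $\sigma^X$.

Let $A$ be the number of rounds. We show that
$$\mathbb E[A]\le 2(d-1). \tag{3}$$

Divide the deletions into *groups*: the deletions in one current segment form a group, and each deleted symbol already sent as an anchor forms a group by itself. Call a round *idle* if all deletions of its segment lie in the same half. An idle round leaves the groups unchanged, and any other round splits one group in two. Step 1 starts with one group and ends with $d$ singletons. Hence **exactly $d-1$ rounds are not idle**.

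Condition on the first $t-1$ rounds, including the number of deletions in every segment formed so far. Suppose that round $t$ takes place, on a segment $x$ with $m$ symbols and $k\ge2$ deletions. No earlier anchor lies in $x$, and every earlier segment either contains $x$ or is disjoint from it. Moving the $k$ deletions within $x$ therefore changes nothing on which we have conditioned, so they form a uniformly random $k$-subset of $x$.

Pick two of these deletions at random. They form a uniformly random pair of distinct positions of $x$, and in an idle round they lie in the same half. Each half has at most $m/2$ symbols. Wherever the first deletion falls, the second is thus in the same half with probability at most
$$\frac{m/2-1}{m-1}<\frac12 .$$
So round $t$ is idle with conditional probability less than $1/2$. Summing over $t$,
$$\mathbb E[A]=\sum_{t\ge1}\mathbb P[A\ge t]\le 2\sum_{t\ge1}\mathbb P[A\ge t\text{ and round }t\text{ is not idle}]=2(d-1),$$
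which is (3).

Next consider the feedback. If the anchor is found, the two types sum to at least $2$, which leaves six of the nine pairs. If it is missing, the new type is $1$ or $2$. There are eight possible replies, so $N_{R\to T}=3A$ and $\mathbb E[N_{R\to T}]\le6(d-1)$.

On the forward link, the anchors cost $A\log n$. For each of the $d$ deletions, let $l_j$ be the length of its final segment, or $1$ if it was sent as an anchor. These segments and anchors are disjoint, so $\sum_j l_j\le n$. By (1) and concavity, Step 2 costs at most
$$\sum_{j=1}^d(\log n+\log l_j)\le d\log n+d\log\frac nd .$$
Together with (3), this gives $\mathbb E[N_{T\to R}]\le(4d-2)\log n-d\log d$. The right side of (2) exceeds this by $d\log\frac n{2d}$, which is nonnegative for $d\le n/2$. ∎

The proof is now complete. The following remarks show that (2) is insensitive to the conventions adopted above. Let $B$ denote its right side.

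**Remark 3.2 (Whole bits).** There are at most $A+2d$ forward messages. Rounding each up to a whole number of bits adds at most $4d-2$ bits on average. The margin $d\log\frac n{2d}$ absorbs this when $n\ge32d$. The replies already take exactly three bits.

**Remark 3.3 (The charges used in [1]).** The proof in [1] charges $\log(l+1)+\log CS(x)$ for a segment of length $l$, averages over a uniformly random $\sigma^X$, and arrives at $B+o(1)$. Our argument gives this version too.

The deletion pattern alone fixes the positions of all segments. Given the pattern, $\mathbb E[CS(x)]=l(n+1)/2$, so by concavity a segment costs on average at most $2\log(l+1)+\log\frac{n+1}2$. Let $\lambda_j=l_j+1$ for a deletion in a final segment, and $\lambda_j=1$ for a deleted anchor. Since $A\ge d-1$, we have $\sum_j\lambda_j\le n-A+d\le n+1$. By (3) and concavity, the expected total is at most
$$2(d-1)\log n+2d\log\frac{n+1}d+d\log\frac{n+1}2=B+3d\log\Big(1+\frac1n\Big).$$
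This is $B+o(1)$ for $d=o(n)$. Under these charges the error term cannot be dropped, as $d=1$ shows. Encoding the checksum by its residue removes it.

**Remark 3.4 (Many deletions).** Bound (2) also holds for $n\ge2$ and $d>n/2$. An anchor costs $\log n$, and a final segment of length $l$ costs at most $\log n+\log l\le l\log n$. Hence $N_{T\to R}\le n\log n$ always. For $d\ge3$, the inequalities $d\le n\le 2d-1$ give
$$B-n\log n\ge(d-1)\log n-d\ge0 .$$
For $d=2$ we have $n\in\{2,3\}$, and $B=8\log n-6\ge n\log n$.

## IV. Conclusion

Under uniformly random deletions, the cost of the limited feedback protocol follows from two facts: exactly $d-1$ rounds separate deletions, and two random positions of a segment share a half with probability less than $1/2$. These facts give the bounds of Su and Milenkovic for every fixed permutation. With checksums sent modulo $n$ and $d=o(n)$, they also reduce the guaranteed asymptotic factor over the genie-aided cost from five to four.
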